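# Budget Limited Crowdsensing without Independence: Exact Asymptotic Regret under Arbitrary Coupling of the Participants

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budget limited crowdsensing, an owner repeatedly hires groups of participants of unknown quality until a known budget $G$ is spent. The BLISS model of Han, Zhang and Luo takes each participant's sensing values to be i.i.d. in $[0,1]$, and does not say how different participants are related. We determine the optimal asymptotic regret when nothing more is assumed. We first show that a one-slot delay between two participants can reduce the BLISS policy, an upper confidence bound rule, to an arbitrarily small fraction of the optimal revenue. We then find the exact optimal coefficient of $\ln G$ in the worst-coupling regret, for every family of feasible groups and every instance with a unique best group, among policies whose regret is always subpolynomial. For randomized policies, dependence across time slots costs nothing beyond the worst dependence within a slot. For deterministic policies, the sum of divergences in the classical lower bound becomes a maximum. The two coefficients can differ by a factor of the order of the largest group size, and by no more. Under the original rule of hiring at least $m$ participants, both equal the coefficient for independent participants, which a deterministic polynomial-time policy attains.**

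## I. Introduction

The owner of a crowdsensing task pays for readings before knowing their worth. Han, Zhang and Luo [1] cast this as a learning problem, BLISS, in which every time slot needs a quorum of participants and every hire draws on a finite budget. They gave an upper confidence bound (UCB) policy with a logarithmic regret bound, and stated a logarithmic lower bound whose proof was omitted.

Their statistical assumption concerns one participant at a time: the values of participant $i$ in slots $1,2,\dots$ are i.i.d. This suits crowdsensing, where an owner can check that a person performs steadily but can hardly model how a whole crowd moves together. Standard bandit analyses use more. They need a participant's value in the coming slot to be independent of what the *others* have already reported. That fails whenever a disturbance reaches one participant before another.

We ask what can be learned from the per-participant assumption alone. Our contributions are as follows.

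- **Optimism can fail.** With two participants who see the same random stream one slot apart, the policy of [1] can have linear regret (Theorem 1).
- **Exact optimal regret.** For every feasible family and every instance with a unique best group, we determine the optimal coefficient of $\ln G$, separately for deterministic and randomized policies (Theorems 2 and 3). As usual, optimality is among policies with subpolynomial regret on all instances.
- **Randomization can be necessary.** The deterministic coefficient is at most $M$ times the randomized one, where $M$ is the largest group size. This is tight up to a constant (Theorem 4).
- **For the quorum problem of [1], dependence is free.** We give the coefficient in closed form. A deterministic polynomial-time policy achieves it under every coupling, and it cannot be improved even for independent participants (Theorem 5).

All regret bounds are asymptotic in $G$ for a fixed instance. For general families we make no claim of computational efficiency.

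Sec. II sets up the model and Sec. III presents the policies. Sec. IV gives their analysis, and Sec. V compares the resulting coefficients. Sec. VI reviews earlier work and Sec. VII concludes. All proofs are in the Appendix.

## II. Modeling and Problem Formulation

### A. Background and Scenarios

Consider dust monitoring in a city. A shower that spoils the readings in one district spoils those downwind in the next slot. Each participant's record, taken alone, may be i.i.d. Yet today's report from one participant predicts tomorrow's report from another. An owner who reacts to the first report is then choosing, unknowingly, which values of the second participant it will see.

We allow all such effects, with any delays and of any strength. We also allow any feasibility rule, such as coverage of districts in place of a head count.

### B. Models and Assumptions

Participant $i\in\{1,\dots,d\}$ has a known price $p_i>0$ and a known weight $\omega_i>0$. Its sensing value in slot $r$ is $X_{i,r}\in[0,1]$. We view these values as an array with one row per participant and one column per slot.

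***Definition 1 (Coupling):*** Let $\nu=(\nu_1,\dots,\nu_d)$ be laws on $[0,1]$ with means $\tau=(\tau_1,\dots,\tau_d)$. A *coupling* of $\nu$ is any law of the array under which, for each $i$, row $i$ is i.i.d. with law $\nu_i$.

The owner knows neither $\nu$ nor the coupling. It knows a family $\mathcal V$ of at least two nonempty sets of participants, called *feasible sensing engagements* (FSEs). Every participant belongs to some FSE. The *quorum family* of [1] is $\{v:|v|\ge m\}$, with $1\le m<d$. For $y\in[0,1]^d$ put
$$p(v)=\sum_{i\in v}p_i,\qquad f(v,y)=\sum_{i\in v}\omega_iy_i,\qquad \rho(v,y)=\frac{f(v,y)}{p(v)}.$$
An FSE is *optimal at $y$* if it maximizes $\rho(\cdot,y)$. For a law $Q$ on $[0,1]^d$, we write $\rho(v,Q)$ for the ratio at the mean of $Q$, and $Q_v$ for the marginal on $v$.

***Definition 2 (Policy):*** In slot $r$, a policy either stops or hires an FSE $\phi_r$, pays $p(\phi_r)$, and sees $X_{i,r}$ for $i\in\phi_r$. Total payments may not exceed $G$. A *deterministic* policy decides from $G$ and its past observations. A *randomized* policy may also use coins that are independent of the array.

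### C. Problem Formulation

Let $\eta=\max_v\rho(v,\tau)$ and $\Delta_v=\eta p(v)-f(v,\tau)$. The benchmark in [1] is the best schedule chosen in advance from the means. Its value is $G\eta-O(1)$, so we define the *regret* as
$$R_G=G\eta-\mathbb E\sum_r f(\phi_r,\tau)=\mathbb E\sum_r\Delta_{\phi_r}+\eta\,\mathbb E[\text{unspent budget}].\tag{1}$$
We also track the shortfall in revenue actually collected,
$$R'_G=G\eta-\mathbb E\sum_r\sum_{i\in\phi_r}\omega_iX_{i,r}.$$
The two agree when the columns are i.i.d., but they need not agree in general.

A policy is *consistent* if $R_G=o(G^a)$ for every $a>0$, every $\nu$ and every coupling. We seek the smallest coefficient of $\ln G$ that a consistent policy can guarantee over all couplings of $\nu$.

## III. Online Learning Algorithms

### A. Motivations

The policy of [1] hires everyone in slot 1. In slot $r\ge2$ it gives participant $i$ the index $\lambda_i+\sqrt{\alpha\ln r/k_i}$, where $\lambda_i$ is the average of its $k_i$ reports and $\alpha=5/2$. It then hires an FSE that is optimal at these indices. With $\alpha=2$ this is the index of UCB1 [2].

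***Theorem 1:*** Take $d=2$, $m=1$, unit prices and weights, and any $\alpha>0$. Suppose the index policy resolves all ties in the same way. For every $\delta\in(0,1/2)$ there is $q>0$ with the following property. If $Z_0,Z_1,\dots$ are i.i.d. Bernoulli$(q)$ and
$$X_{1,r}=Z_{r-1},\qquad X_{2,r}=\delta Z_r,$$
then, with probability at least $1-\delta$, participant 1 reports zero every time it is hired. Both $R_G$ and $R'_G$ are at least $(1-2\delta-o(1))G\eta$.

The policy turns to participant 1 only just after participant 2 has reported a zero, and participant 1 then repeats that zero. The step of [1] that breaks is its concentration inequality (8). Such inequalities are available when the columns are i.i.d., which may be what the authors intended, but i.i.d. rows are not enough.

There are two remedies. The owner can restrict itself to a few sampling schedules fixed in advance. Or it can sample at random times. They lead to different optimal regrets.

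### B. Algorithm Details

Put
$$L=\ln G,\qquad n_0=\lceil\sqrt L\,\rceil,\qquad W=\lceil L^2\rceil,\qquad \varepsilon=1/\lceil L^{1/100}\rceil.$$
These scales are chosen for easy proofs. Fix a list of at most $d$ FSEs that together contain every participant. Both policies follow Algorithm 1, and stop as soon as they cannot pay for the next FSE.

**Algorithm 1: Survey, trial, commitment**

1. *Survey.* Hire each listed FSE for $n_0$ consecutive slots. For each participant, keep the values from the first listed FSE containing it. Let $\hat\tau$ be their averages, let the *candidate* $v$ be optimal at $\hat\tau$, and let $\hat\Delta_w\ge0$ be the gaps at $\hat\tau$.
2. *Trial.* Run Algorithm 2 or Algorithm 3, which accepts or rejects $v$.
3. If $v$ is rejected, repeat step 1 with $W$ in place of $n_0$ to obtain a new $v$.
4. *Commitment.* Hire $v$ for as long as the budget allows.

Members of the candidate are *insiders*, and the other participants are *outsiders*. For nonnegative numbers $n=(n_w)_{w\ne v}$ let $N_i(n)=\sum_{w\ni i}n_w$. For $b,s\in[0,1)$ define the score
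$$\psi_{b,s}(x)=\ln\Big(1-s+s\,\frac{1-x}{1-b}\Big).$$
If $\mathbb EX\ge b$, then $\mathbb Ee^{\psi_{b,s}(X)}\le1$. A large total score is therefore evidence that the mean is below $b$.

A *plan* consists of numbers $n_w\in[0,1/\varepsilon]$ for $w\ne v$ and, for each outsider, $b_i\in[0,1]$ and $s_i\in[0,1)$. All are multiples of $\varepsilon$. Outsider $i$ is *tested* if $b_i<1$. The plan is *admissible* if:

- **(A1)** $v$ is optimal at every $y\in[0,1]^d$ with $|y_i-\hat\tau_i|\le2\varepsilon^2$ for insiders and $y_i\le b_i$ for outsiders.
- **(A2)** For each tested $i$, $N_i(n)$ times the survey average of $\psi_{b_i,s_i}(X_{i,r})$ is at least $1+\varepsilon$.

**Algorithm 2: Deterministic trial**

1. Choose an admissible plan minimizing $\sum_wn_w\hat\Delta_w$. Reject if there is none.
2. Hire $v$ for $W$ slots. Then, in a fixed order, hire each $w\ne v$ for $\lceil n_wL\rceil$ slots.
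3. Accept if every insider's average over those first $W$ slots is within $\varepsilon^2$ of $\hat\tau_i$, and every tested outsider's scores from step 2 sum to at least $L+\sqrt L$. Otherwise reject.

The randomized trial gathers evidence against whole rival FSEs. For $u\ne v$, let
$$H_u=\{Q:\rho(u,Q)\ge\rho(v,Q)\}.$$
This set is nonempty, convex and weakly compact. A *probe* consists of a rational probability vector $\pi$ on $\mathcal V$ and, for each $u\neq v$ and $w\in\mathcal V$, a polynomial $h_{u,w}$ in $x_w=(x_i)_{i\in w}$ with rational coefficients. Its scores are
$$g_u(w,x_w)=h_{u,w}(x_w)-\ln\max_{Q\in H_u}\sum_{w'}\pi_{w'}\mathbb E_Qe^{h_{u,w'}}.$$
Write $\mathbb E_{\pi,Q}$ for expectation with $w\sim\pi$ and $x\sim Q$ independent. Then
$$\mathbb E_{\pi,Q}\,e^{g_u}\le1\qquad\text{for all }Q\in H_u.\tag{2}$$

For each $v$, fix an enumeration of the probes. The *active* probes are its longest initial segment that has at most $1/\varepsilon$ members, all with $|g_u|\le1/\varepsilon$. Each probe is active for all large $G$.

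We use the adversarial bandit algorithm Exp3.P [3]. On a fixed table of payoffs in $[0,1]$ with $k$ actions and $n$ rounds, its total is within $O\big(\sqrt{nk\ln(nk/\delta)}+\ln(nk/\delta)\big)$ of the best action's total, with probability at least $1-\delta$. We rescale payoffs to $[0,1]$ and take $\delta=\exp(-L^{1/8})$.

**Algorithm 3: Randomized trial**

Reject if no probe is active. Set $\mu=\varepsilon$ and $F_u=0$ for all $u\ne v$. Run at most $\lceil L\rceil$ *blocks*, each made of $n_0$ *windows* of $W$ slots. In each block:

1. Fix a probability vector $q$ with $q_u\propto\exp(-L^{-3/4}F_u)$. Restart Exp3.P, with the active probes as actions.
2. In each window, let Exp3.P select a probe. Draw $w\sim\pi$ and a uniformly random slot of the window. Hire $w$ in that slot, observing $x_w$, and hire $v$ in the others. Add $g_u(w,x_w)$ to each $F_u$. Give Exp3.P the payoff $\mu\sum_uq_ug_u(w,x_w)-\hat\Delta_w$.
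3. If the block's total payoff is below $\varepsilon n_0$, call the block *failed* and increase $\mu$ by $\varepsilon$.
4. If $\min_uF_u\ge L$, accept.

Reject if no block accepts.

## IV. Performance Analysis

Suppose that $\nu$ has a unique optimal FSE $v^*$. For $x\ge0$ put
$$K_i(x)=\inf\{\mathrm{KL}(\nu_i\|\lambda):\lambda\text{ is a law on }[0,1]\text{ with mean}\ge x\},$$
with $\inf\emptyset=\infty$ and $0\cdot\infty=0$. The mean vectors that hiring $v^*$ cannot rule out, and that would make $v^*$ a mistake, form the set
$$\mathcal Y=\{y\in[0,1]^d:\ y_i=\tau_i\text{ for }i\in v^*,\ v^*\text{ is not optimal at }y\}.$$
Let $\Pi(\nu)$ be the set of laws on $[0,1]^d$ with marginals $\nu_1,\dots,\nu_d$, and let $P\in\Pi(\nu)$.

Each of the following three coefficients is the infimum of the *cost* $\sum_{v\ne v^*}n_v\Delta_v$ over $n\ge0$, subject to the constraint shown:
$$\begin{aligned}
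C_{\rm ind}:&\quad \sum_{i\notin v^*}N_i(n)K_i(y_i)\ge1&&\text{for all }y\in\mathcal Y;\\
C_{\rm det}:&\quad \max_{i\notin v^*}N_i(n)K_i(y_i)\ge1&&\text{for all }y\in\mathcal Y;\\
c(P):&\quad \sum_{v\ne v^*}n_v\,\mathrm{KL}(P_v\|Q_v)\ge1&&\text{for all }Q\text{ with }Q_{v^*}=P_{v^*}\text{ and mean in }\mathcal Y.
\end{aligned}$$
Finally, let $C_{\rm rand}=\sup_{P\in\Pi(\nu)}c(P)$.

Here $C_{\rm ind}$ and $c(P)$ are the Graves–Lai programs [4] for independent participants and for i.i.d. columns. In $C_{\rm det}$, evidence from different participants cannot be added. Some single participant must refute each alternative.

### A. Lower Bounds

***Theorem 2:*** Let $v^*$ be unique.

i) Every consistent deterministic policy has $\liminf R_G/\ln G\ge C_{\rm det}$, even on the coupling with independent rows.

ii) Every consistent policy has $\liminf R_G/\ln G\ge c(P)$ on i.i.d. columns with law $P\in\Pi(\nu)$.

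iii) A policy that is consistent only over couplings with independent rows still has $\liminf R_G/\ln G\ge C_{\rm ind}$ on the independent coupling of $\nu$.

Parts ii) and iii) use the classical change of measure. Part i) needs a different construction. If each row can mislead the policy with probability $G^{a-1}$, we build a coupling under which all rows mislead it *together* with about that probability.

### B. Upper Bounds

Call an event *negligible* if its probability is $o(L^{-a})$ for every $a$, uniformly over the couplings under consideration. The *loss* of a trial is the sum of $\Delta_{\phi_r}$ over its slots. We first show that both trials are safe.

***Lemma 1:*** For every $\nu$ and either trial, Algorithm 1 commits to a non-optimal FSE with probability $O(1/G)$, uniformly over couplings. For Algorithm 2 this holds however the admissible plan is chosen.

The next three lemmas assume that $v^*$ is unique, and show that the trials are economical.

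***Lemma 2:*** Outside a negligible event, the candidate is $v^*$ and Algorithm 2 accepts it with any admissible plan. Moreover, for any fixed $C>C_{\rm det}$ and large $G$, step 1 then finds a plan, and its loss is at most $CL$.

***Lemma 3:*** If $P\in\Pi(\nu)$ and $C>c(P)$, then some probe for $v^*$ satisfies $C\,\mathbb E_{\pi,P}\,g_u>\sum_w\pi_w\Delta_w$ for every $u\ne v^*$.

The right probe depends on the dependence within a slot. That dependence may change over time, so the survey cannot estimate it. Algorithm 3 instead competes with the best probe of each block.

***Lemma 4:*** Let $C>C_{\rm rand}$. Outside a negligible event, Algorithm 3 accepts $v^*$ within $O(L/\varepsilon)$ windows, with loss at most $(C+o(1))L$. On i.i.d. columns with law $P$, the same holds for every $C>c(P)$.

***Theorem 3:*** With either trial, Algorithm 1 is consistent. For every $\nu$ with a unique optimal FSE:

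i) With Algorithm 2, $\displaystyle\lim_{G\to\infty}\ \sup_{\text{couplings}}R_G/\ln G=C_{\rm det}$.

ii) With Algorithm 3, $\displaystyle\lim_{G\to\infty}\ \sup_{\text{couplings}}R_G/\ln G=C_{\rm rand}$. The same policy has $R_G/\ln G\to c(P)$ on i.i.d. columns with any law $P\in\Pi(\nu)$.

iii) In both cases $R'_G=R_G+o(\ln G)$, uniformly over couplings.

## V. The Price of Dependence

### A. General Families

***Theorem 4:*** If $v^*$ is unique and every FSE has at most $M$ members, then
$$C_{\rm ind}\le C_{\rm rand}\le C_{\rm det}\le M\,C_{\rm ind}<\infty.$$
For every $M\ge2$ there is such an instance with $C_{\rm rand}\le4$ and $C_{\rm det}\ge M/12$.

In that instance, a randomized owner dismisses a large group by spot checks on random members at random times. A deterministic owner must examine a constant fraction of the members in depth.

### B. The Quorum Family

For an FSE $v$ with $m$ members and an outsider $i$, define
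$$t_i(y)=\frac1{\omega_i}\Big(\rho(v,y)p_i+\min_{l\in v}\big(\omega_ly_l-\rho(v,y)p_l\big)\Big).$$
This is the mean at which $i$ could replace the weakest insider without loss. It depends only on the insiders' coordinates of $y$.

***Theorem 5:*** For the quorum family with a unique optimal FSE, $v^*$ has $m$ members. With $t_i=t_i(\tau)$ computed for $v^*$,
$$C_{\rm ind}=C_{\rm rand}=C_{\rm det}=C^*:=\sum_{i\notin v^*}\frac{\omega_i(t_i-\tau_i)}{K_i(t_i)}.$$
There is a consistent deterministic policy for which, on every such instance, $R_G$ and $R'_G$ are at most $(C^*+o(1))\ln G$ uniformly over couplings. It uses $O(d)$ operations per slot and $\mathrm{poly}(d,\ln G)$ further real operations in total.

Theorems 2 and 5 also give a precise form of the lower bound announced in [1]. For consistent policies, each outsider with $t_i<1$ contributes its own logarithmic term.

## VI. Related Work

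Exact logarithmic coefficients go back to Lai and Robbins [5]. They were extended to multiple plays in [6], to nonparametric models in [7], [8], and to structured problems in [4]. Luedtke et al. [9] obtained them for multiple plays under a per-round budget, and Combes et al. [10] gave the lower bound for combinatorial families with independent arms. Zhou and Tomlin [11] studied multiple plays under a total budget. Dependence within a slot is treated in [12], [13]. All these stochastic results assume that past reports of other arms do not predict an arm's next value.

Auer et al. [2] remark that their analysis needs no independence across arms. There, values are indexed by the number of pulls, so the timing of a pull cannot affect its outcome. Theorem 1 shows that the remark does not carry over to values indexed by time.

The closest work on time-indexed dependence that we know is by Grünewälder and Khaleghi [14]. They point out the difficulties of sampling dependent processes at random times, and analyze a batched UCB rule under mixing conditions. We require i.i.d. rows but no mixing or stationarity of the joint process. Adversarial methods [3], [15] compete with the best fixed action on any array over a fixed horizon, at rate $\sqrt T$. The logarithmic guarantee in [15] needs further conditions and does not identify the optimal coefficient.

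Several of our tools are borrowed. The scheme of estimating, verifying and falling back appears in [16], [17]. The scores $\psi$ come from the dual formula of Honda and Takemura [8]. Lemma 3 is a form of the duality between divergence and e-values [18]. Algorithm 3 draws on Blackwell approachability [19] and on the treatment of lower-bound programs as games [20]. The change from sum to maximum parallels the fact that arbitrarily dependent e-values can be averaged but not multiplied [21]. To our knowledge, Theorem 1, the lower bound $C_{\rm det}$, the attainment of both coefficients under arbitrary coupling, and their separation are new.

## VII. Conclusion

When only each participant's own values are i.i.d., the index policy of [1] can lose almost all revenue, yet logarithmic regret remains achievable. We identified its exact coefficient for every feasible family with a unique optimum. Under a quorum rule it is the same as under independence. In general, attaining the best coefficient requires randomization. Sharp finite-budget bounds, tied optima, and efficient policies for general families remain open.

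## Appendix

Implicit constants may depend on $\mathcal V,p,\omega,\nu$, but not on $G$ or the coupling. We use the dual formula of [8]:
$$K_i(b)=\sup_{0\le s<1}\mathbb E_{\nu_i}\psi_{b,s}\qquad(0\le b<1).\tag{3}$$
It shows that $K_i$ is finite, nondecreasing and continuous on $[0,1)$. If $\tau_i<1$, it also shows that $K_i(b)\to\infty=K_i(1)$ as $b\uparrow1$. Moreover $K_i=0$ on $[0,\tau_i]$, and Pinsker's inequality gives $K_i(b)\ge2(b-\tau_i)^2$ for $b\ge\tau_i$.

***Proof of Theorem 1:*** Let the policy run forever. Its choice in slot $r$ depends only on $Z_0,\dots,Z_{r-1}$. Hence the values $Y_1,Y_2,\dots$ of $Z_r$ in the slots where participant 2 is hired are i.i.d. Bernoulli$(q)$. If there are finitely many, extend them independently.

Let $k_0$ be large, depending only on $\alpha$ and $\delta$. Let $E$ be the event that $Z_0=Y_1=\dots=Y_{k_0}=0$ and no running average of $Y$ exceeds $1/2$. By the maximal inequality for running averages, $\Pr(E^c)\le(k_0+1)q+2q$. Choose $q$ so that this is at most $\delta$.

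On $E$ we prove by induction on $r$:

(H) If $Z_r=1$, or if participant 1 is hired alone in slot $r$, then participant 1 is not hired in slot $r+1$.

For $r=1$ there is nothing to prove. Suppose (H) holds before $r$. Then participant 1 has reported only zeros through slot $r$. Put $\beta_r=\sqrt{\alpha\ln r}$. Let $l$ and $k$ be the two sample counts before slot $r$, and $S$ the total reported by participant 2. The indices are
$$I_1(r)=\beta_r/\sqrt l,\qquad I_2(r)=S/k+\beta_r/\sqrt k.$$
Participant 1 is hired only when $l\le k$. So $l\le k+1$ always, and $k\ge(r-1)/2$.

*Case 1: participant 2 is hired in slot $r$ and $Z_r=1$.* Then $k\ge k_0$ and $I_1(r)\le I_2(r)\le2$. The average of participant 2 rises by at least $\delta/(2r)$, and its bonus falls by at most $\beta_r/(2k^{3/2})$. Meanwhile $I_1$ rises by at most $1/(r\ln r)$. For large $k_0$ this gives $I_2(r+1)>I_1(r+1)$.

*Case 2: participant 1 is hired alone in slot $r$.* By (H), participant 2 was hired in slot $r-1$ and $Z_{r-1}=0$. If $S=0$, all reports so far are zero, so under a fixed tie rule the two participants alternate and (H) holds.

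Let $S>0$, and now let $l,k$ denote the counts before slot $r-1$, so that $k\ge k_0$. Put
$$z=\frac{S}{\beta_{r-1}\sqrt k},\qquad z'=\frac{S}{\beta_{r+1}\sqrt{k+1}}.$$
From $I_1(r-1)\le I_2(r-1)$ we get $l\ge k/(1+z)^2$. For large $k_0$, the ratio $z/k$ is small and $z'\ge z-0.6z/k$. Therefore
$$\frac{\sqrt{k+1}}{\beta_{r+1}}I_1(r+1)\le\frac{1+z}{\sqrt{1+2z/(k+1)}}\le1+z-\frac{0.9z}{k}<1+z'=\frac{\sqrt{k+1}}{\beta_{r+1}}I_2(r+1).$$
This proves (H).

Thus participant 1 reports only zeros on $E$. Almost surely on $E$ we have $S/k\to\delta q>0$, so it is hired only $O(\ln G)$ times in $G$ slots. Off $E$, its revenue is at most $qG$ when counted by means, and at most $\sum_{r<G}Z_r$ when counted by values. Either way, its expected contribution is at most $(\delta+o(1))qG$. Participant 2 contributes at most $\delta qG$. Since $\eta=q$, the theorem follows. □

***Proof of Theorem 2:*** Let $T_v$ count the hires of $v$.

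*i)* Assume $C_{\rm det}>0$ and fix $0<C<C_{\rm det}$. The set $A$ of vectors $n\ge0$ with cost at most $C$ is compact, and each of them violates the constraint defining $C_{\rm det}$. So for each $n\in A$ there are laws $\lambda=(\lambda_i)$, equal to $\nu_i$ on $v^*$ and with mean vector in $\mathcal Y$, such that $N_i(n)D_i<1$ for all outsiders. Here $D_i=\mathrm{KL}(\nu_i\|\lambda_i)$.

Mixing a little $\nu_i$ into $\lambda_i$ preserves these properties and makes every $D_i$ finite. By compactness, there are $a\in(0,1/2)$ and finitely many such $\lambda$ so that every $n\in A$ has $\max_iN_i(n)D_i\le1-2a$ for one of them.

Fix one such $\lambda$. Let $E$ be the event that $n=(T_v/L)_{v\ne v^*}$ lies in $A$ and satisfies that inequality. It suffices to show that $\Pr(E)\to0$ under independent rows. For then $\Pr(n\in A)\to0$, and (1) gives $R_G\ge(1-o(1))CL$.

Define a law $\sigma$ on arrays by running the policy slot by slot. Draw $X_{i,r}$ afresh from $\nu_i$ if $i$ is hired in slot $r$, and from $\lambda_i$ otherwise. The observations then have the same law as under independent rows with laws $\nu_i$. Since the policy is deterministic, its whole run, and hence $E$, is a function of the array.

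Let $\ell_i$ be the sum of $\ln(d\nu_i/d\lambda_i)$ over the observed values of $i$. Let $E'$ be the part of $E$ on which every $\ell_i\le(1-a)L$. For insiders $\ell_i=0$. On $E$, each outsider has $O(L)$ observations, so the strong law of large numbers gives $\sigma(E\setminus E')\to0$.

Let $\sigma^{(i)}$ be defined like $\sigma$, except that all of row $i$ is drawn from $\lambda_i$. Then $d\sigma/d\sigma^{(i)}=e^{\ell_i}$, and row $i$ has the i.i.d. law $\lambda_i^{\mathbb N}$ under $\sigma^{(i)}$. For every measurable set $B$ of rows,
$$\sigma(E'\cap\{\text{row }i\in B\})\le G^{1-a}\lambda_i^{\mathbb N}(B).$$
So the measure $\sigma'=G^{a-1}\sigma(\cdot\cap E')$ has row marginals $\sigma'_i\le\lambda_i^{\mathbb N}$. Let $\theta<1$ be its mass. Then
$$\Gamma_G=\sigma'+(1-\theta)^{1-d}\bigotimes_{i=1}^d\big(\lambda_i^{\mathbb N}-\sigma'_i\big)$$
has row marginals exactly $\lambda_i^{\mathbb N}$. It is therefore a coupling of $\lambda$.

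On $E$ the policy spends only $O(L)$ on FSEs other than $v^*$, and $v^*$ is not optimal for $\lambda$. The quantity averaged in (1) is always nonnegative. Hence the regret under $\Gamma_G$ is $\Omega(G\theta)=\Omega(G^a\sigma(E'))$.

Suppose $\sigma(E')$ stays bounded away from zero along budgets $G_j\ge2^j$. The mixture of the $\Gamma_{G_j}$ with weights proportional to $j^{-2}$ is a single coupling of $\lambda$. Its regret at $G_j$ is $\Omega(G_j^a/j^2)$, which contradicts consistency.

*ii)* Take $Q$ as in the constraint for $c(P)$. Mixing a little $P$ into $Q$ keeps it eligible, makes all divergences finite, and increases none. So it suffices to treat finite divergences.

Let $E$ be the event that at least $G/2$ is spent on $v^*$. Uniqueness of $v^*$ implies $\eta>0$. By (1) and consistency on i.i.d. columns, $\Pr_P(E^c)+\Pr_Q(E)\le G^{-1+o(1)}$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-D}$, where $D$ is the divergence between the two laws of the run. By the chain rule,
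$$D=\sum_{v\ne v^*}\mathbb E_P[T_v]\,\mathrm{KL}(P_v\|Q_v)\ge(1-o(1))L.$$
Thus every finite limit point of $(\mathbb E_PT_v/L)_{v\ne v^*}$ is feasible for $c(P)$, and (1) finishes the proof.

*iii)* Repeat ii) with product laws, mixing coordinate by coordinate. The divergences then add over participants, which gives the constraint for $C_{\rm ind}$. □

***Two events used below.*** For large $G$, steps 1–3 of Algorithm 1 end within $L^4$ slots.

- Let $\mathcal S$ be the event that each participant's empirical distribution function in the first survey is uniformly within $L^{-1/8}$ of the true one.
- Let $\mathcal W$ be the event that, in every row, every run of $W$ consecutive entries among the first $L^4$, observed or not, has empirical distribution function uniformly within $L^{-1/4}$ of the true one.

The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a deviation $x$ in $n$ i.i.d. samples by $2e^{-2nx^2}$. Applied row by row, it shows that $\mathcal S^c$ is negligible and $\Pr(\mathcal W^c)=o(1/G)$, for every coupling. If $v^*$ is unique, then on $\mathcal S$ and for large $G$ the candidate is $v^*$ and $\hat\Delta_w=\Delta_w+O(L^{-1/8})$.

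***Proof of Lemma 1:*** On $\mathcal W$ and for large $G$, step 3 of Algorithm 1 returns an optimal FSE. It remains to bound the probability that $\mathcal W$ holds and a non-optimal $v$ is accepted.

Consider Algorithm 2. Acceptance and $\mathcal W$ give $|\tau_i-\hat\tau_i|\le2\varepsilon^2$ for insiders. By (A1), some tested outsider has $\tau_i>b_i$. For a fixed candidate and plan, the slots in which this outsider would be hired are fixed, so its values there are i.i.d. By Markov's inequality, its scores sum to $L+\sqrt L$ or more with probability at most $e^{-L-\sqrt L}$. There are only $L^{O(1)}$ choices of candidate, plan and outsider. A union bound gives $o(1/G)$.

Consider Algorithm 3, and condition on the entire array. This fixes $v$. Let $u$ be optimal and $v$ not. On $\mathcal W$ and for large $G$, the empirical law of the columns of every window lies in $H_u$. The column at a uniformly random slot of the window has exactly this law. By (2), $e^{F_u}$ is a nonnegative supermartingale starting at 1. It reaches $e^L$ with probability at most $1/G$. □

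***Proof of Lemma 2:*** In any plan, the scores of tested outsiders are monotone in $x$ and bounded in absolute value by $\ln(1/\varepsilon)$. Also $N_i(n)=O(1/\varepsilon)$. So on $\mathcal S$, the product in (A2) differs from $N_i(n)\mathbb E_{\nu_i}\psi_{b_i,s_i}$ by $o(\varepsilon)$. Every admissible plan therefore has
$$N_i(n)\,\mathbb E_{\nu_i}\psi_{b_i,s_i}\ge1+\varepsilon/2$$
for each tested $i$.

Fix a plan with this property. Each total score is a sum of $O(L/\varepsilon)$ i.i.d. terms with total mean at least $L+\varepsilon L/2$. By Hoeffding's inequality it falls below $L+\sqrt L$ with probability at most $e^{-L^{0.9}}$. Take a union bound over plans. The insiders' check passes on $\mathcal S\cap\mathcal W$. This proves the first claim.

For the second, choose $n$ feasible for $C_{\rm det}$ and $\gamma>0$ such that $n'_w=(1+\gamma)n_w+\gamma$ has cost below $C$. For each outsider put
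$$U_i=\sup\{x\in[0,1]:N_i(n)K_i(x)<1\}.$$
By feasibility and a limit from below, $v^*$ remains optimal when the outsiders' means are raised to the $U_i$.

If $\tau_i=1$, set $b_i=1$. If $\tau_i<1$, then $U_i>\tau_i$ and $N_i(n')K_i(U_i)>1$. The last inequality follows from continuity when $U_i<1$, and from $K_i(1)=\infty$ when $U_i=1$. By (3), there are then $b_i\in(\tau_i,U_i)$ and $s_i<1$ with $N_i(n')\mathbb E_{\nu_i}\psi_{b_i,s_i}>1$.

With outsiders' means $b_i$, the FSE $v^*$ is the *unique* optimum. Indeed, a rival containing a tested outsider has a smaller ratio than at the $U_i$, and any other rival has the same ratio as at $\tau$.

These strict inequalities survive rounding to multiples of $\varepsilon$ and small changes of the insiders' means. Thus, on $\mathcal S$ and for large $G$, the rounded $(n',b,s)$ is admissible. Estimated and true costs of all plans differ by $O(L^{-1/8}/\varepsilon)=o(1)$. So the selected plan has loss at most $CL$. □

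***Proof of Lemma 3:*** Choose $n$ feasible for $c(P)$ and $\gamma>0$ such that $n'_w=(1+\gamma)n_w+\gamma$ has cost below $C$. Put
$$J(Q)=\sum_{w\ne v^*}n'_w\,\mathrm{KL}(P_w\|Q_w).$$

We claim that $J(Q)>1$ whenever $Q\in H_u$ and $Q_{v^*}=P_{v^*}$. Let $Q^1$ have marginal $P_{v^*}$ on $v^*$ and give every outsider the value 1.

- Suppose $\rho(u,Q^1)>\eta$. For $0<s<1$, the law $(1-s)Q+sQ^1$ appears in the constraint for $c(P)$. Its divergences exceed those of $Q$ by at most $-\ln(1-s)$. Letting $s\downarrow0$ gives $J(Q)\ge1+\gamma$.
- Otherwise $\rho(u,Q)\ge\eta\ge\rho(u,Q^1)$, so all outsiders in $u$ equal 1 almost surely under $Q$. This is false under $P$, because $\rho(u,P)<\eta$. Hence $\mathrm{KL}(P_u\|Q_u)=\infty$.

Divergence is weakly lower semicontinuous. So the sets
$$\{Q\in H_u:J(Q)+k\,\mathrm{KL}(P_{v^*}\|Q_{v^*})\le1\},\qquad k=1,2,\dots,$$
are compact and decreasing. By the claim their intersection is empty, so one of them is empty. Take $n'_{v^*}=k$ large enough for every $u$. This adds no cost, since $\Delta_{v^*}=0$. We obtain
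$$\min_{Q\in H_u}\sum_{w\in\mathcal V}n'_w\,\mathrm{KL}(P_w\|Q_w)>1.$$

Now use the variational formula $\mathrm{KL}(P_w\|Q_w)=\sup_h(\mathbb E_Ph-\mathbb E_Qe^h+1)$, over continuous $h$. The expression is concave and continuous in $h$, and affine and continuous in $Q$. Sion's minimax theorem therefore gives continuous functions $h_{u,w}$ with
$$\min_{Q\in H_u}\sum_wn'_w\big(\mathbb E_Ph_{u,w}-\mathbb E_Qe^{h_{u,w}}+1\big)>1.$$

Put $N=\sum_wn'_w$ and $\pi=n'/N$. Since $\ln z\le z-1$, the resulting scores satisfy $\mathbb E_{\pi,P}\,g_u>1/N$, whereas $\sum_w\pi_w\Delta_w<C/N$. The strict inequalities persist when $\pi$ is approximated by a rational vector and each $h_{u,w}$ uniformly by a rational polynomial. □

***Proof of Lemma 4:*** By Lemma 3 and compactness of $\Pi(\nu)$, there are finitely many probes, a number $\gamma>0$, and a weakly open set $\mathcal O\supset\Pi(\nu)$ with the following property. For every $Q\in\mathcal O$, one of these probes satisfies
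$$C\,\mathbb E_{\pi,Q}\,g_u-\sum_w\pi_w\Delta_w>\gamma\qquad\text{for all }u\ne v^*.\tag{4}$$

On $\mathcal W$ and for large $G$, the empirical column law $\bar Q$ of every block lies in $\mathcal O$. Otherwise a weak limit of such laws would have marginals $\nu$ and lie outside $\mathcal O$.

For i.i.d. columns with law $P$ and $C>c(P)$, take instead the single probe of Lemma 3. Hoeffding's inequality gives (4) for every block's $\bar Q$, with a suitable $\gamma$, outside a negligible event. The rest of the proof covers both cases.

Condition on an array for which these properties and $\mathcal S$ hold. Consider a block that starts with $C\le\mu\le C+\varepsilon$, and condition on its past. Draw the FSE and the slot in advance for every window and every active probe. This produces a table of payoffs of size $O(1/\varepsilon)$.

The probe satisfying (4) for $\bar Q$ is active. Its entries are independent, with total mean at least $(\gamma-o(1))n_0$. Outside a negligible event, its total falls short of this by $o(n_0)$, and Exp3.P loses a further $o(n_0)$. So the block does not fail. By a union bound over blocks, we may assume that $\mu\le C+\varepsilon$ throughout. Then only $O(1/\varepsilon)$ blocks fail.

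Let $\kappa=L^{-3/4}$ and
$$\Psi=-\frac1\kappa\ln\sum_ue^{-\kappa F_u}\ \le\ \min_uF_u.$$
Initially $\Psi=-O(L^{3/4})$. In one block each $F_u$ changes by some $a_u$ with $|a_u|\le n_0/\varepsilon$. By Hoeffding's lemma, $\Psi$ increases by at least
$$\sum_uq_ua_u-\frac{\kappa n_0^2}{2\varepsilon^2}=\sum_uq_ua_u-o(\varepsilon n_0).$$

In a block that does not fail, $\mu\sum_uq_ua_u$ is at least $\varepsilon n_0$ plus the block's estimated loss. The estimated loss is nonnegative and within $o(\varepsilon n_0)$ of the true loss. Hence, for such a block,
$$(C+\varepsilon)\cdot(\text{increase of }\Psi)\ge\text{loss of the block}+\varepsilon n_0/2.$$

All failed blocks together change $\Psi$ and the loss by $O(n_0/\varepsilon^2)=o(L)$. At the end of every block that is run, $\Psi\le L+n_0/\varepsilon$. Summing, after $j$ blocks,
$$\text{loss}+j\varepsilon n_0/2\le(C+o(1))L.$$
So the number of windows $jn_0$ is $O(L/\varepsilon)$. The limit of $\lceil L\rceil$ blocks is never reached, and the trial accepts with the stated loss. □

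***Proof of Theorem 3:*** Steps 1–3 lose $O(L^4)$ in all cases. A wrong commitment contributes $O(1)$ to the regret by Lemma 1, and the unspent budget is $O(1)$. This proves consistency.

Let $v^*$ be unique. The survey loses $O(\sqrt L)$, and negligible events contribute $o(1)$ to the expected loss of steps 1–3. Lemmas 2 and 4 therefore give the upper bounds in i) and ii). Theorem 2 gives the matching lower bounds.

For iii), put $\xi_r(w)=\sum_{i\in w}\omega_i(X_{i,r}-\tau_i)$. Let $T$ be the number of slots used and $T_0=\lfloor G/p(v^*)\rfloor$. Since $T_0$ is deterministic, $R_G-R'_G=\mathbb E[A+B]$, where
$$A=\sum_{r\le T}\big(\xi_r(\phi_r)-\xi_r(v^*)\big),\qquad B=\sum_{r\le T}\xi_r(v^*)-\sum_{r\le T_0}\xi_r(v^*).$$
Always $|A|+|B|=O(G)$, and after a correct commitment it is $O(L^4)$. So we may discard wrong commitments and negligible events.

In the remaining case only $O(L)$ slots use an FSE other than $v^*$, so $|T-T_0|=O(L)$. Doob's maximal inequality, applied row by row on both sides of $T_0$, bounds the contribution of $B$ by $O(\sqrt L)$.

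The survey contributes $O(\sqrt L)$ to $A$. Each trial contributes $O(L^{0.8})$ outside a negligible event:

- For Algorithm 2, each plan fixes $O(L/\varepsilon)$ relevant entries of each row. Use Hoeffding's inequality and a union bound over plans.
- For Algorithm 3, condition on an array in $\mathcal W$. Each of the $O(L/\varepsilon)$ windows contributes one bounded term with conditional mean $O(L^{-1/4})$. Use the maximal form of Azuma's inequality. □

***Proof of Theorem 4:*** Take $P=\bigotimes_i\nu_i$ and restrict $Q$ to product laws. The constraint for $c(P)$ then implies the constraint for $C_{\rm ind}$, so $C_{\rm ind}\le C_{\rm rand}$.

If $Q$ has mean $y$, data processing gives $\sum_vn_v\mathrm{KL}(P_v\|Q_v)\ge N_i(n)K_i(y_i)$ for every outsider $i$ and every $P\in\Pi(\nu)$. So $C_{\rm rand}\le C_{\rm det}$.

Let $n$ be feasible for $C_{\rm ind}$, and let $u$ beat $v^*$ at $y\in\mathcal Y$. Resetting $y_i$ to $\tau_i$ outside $u$ keeps $y$ in $\mathcal Y$ and leaves at most $M$ nonzero terms in the constraint. One of them is at least $1/M$. So $Mn$ is feasible for $C_{\rm det}$.

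Since $v^*$ is unique, every $y\in\mathcal Y$ exceeds $\tau$ in some outsider's coordinate by a fixed positive amount. Pinsker's inequality then gives $C_{\rm ind}<\infty$.

For the example, take participants $1,\dots,M,a,z$ with unit weights. All prices are 1, except $p_z=3$. The FSEs are $\{a\}$, $u=\{1,\dots,M\}$, and $\{z,i\}$ for $i\in u$. Let $\tau_a=1/2$, and let all other values be zero. Then $v^*=\{a\}$, $\Delta_u=M/2$ and $\Delta_{\{z,i\}}=2$. No pair $\{z,i\}$ can have ratio above $1/2$. So membership in $\mathcal Y$ means $y_a=1/2$ and $\sum_{i\in u}y_i>M/2$.

For $i\in u$ we have $K_i(x)=-\ln(1-x)\ge x$. Setting $n_{\{z,i\}}=2/M$ for all $i\in u$ is therefore feasible for every $c(P)$, and costs 4.

Now let $n$ be feasible for $C_{\rm det}$. Suppose more than two thirds of the members of $u$ had $N_i(n)\le1/2$. Raising their means to $3/4$ would give a point of $\mathcal Y$ with all terms at most $\frac12\ln4<1$, which is impossible. So $\sum_{i\in u}N_i(n)\ge M/6$. Each unit of this sum costs at least $1/2$, so $C_{\rm det}\ge M/12$. □

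***Proof of Theorem 5:*** Removing a member with the smallest $\omega_i\tau_i/p_i$ never lowers the ratio of a group. Hence the unique optimum has exactly $m$ members.

Let $|v|=m$, put $z_i=\omega_iy_i-\rho(v,y)p_i$, and let $j$ minimize $z_j$ over $v$. Since $\sum_{i\in v}z_i=0$, we have $z_j\le0$. Every FSE $u$ has $|u\setminus v|\ge|v\setminus u|$, so
$$\rho(v,y)p(u)-f(u,y)=\sum_{i\in v\setminus u}z_i-\sum_{i\in u\setminus v}z_i\ \ge\sum_{i\in u\setminus v}(z_j-z_i)=\sum_{i\in u\setminus v}\omega_i\big(t_i(y)-y_i\big).\tag{5}$$
Equality holds for each *swap* $u=(v\setminus\{j\})\cup\{i\}$. Thus $v$ is optimal at $y$ exactly when $y_i\le t_i(y)$ for all outsiders. For $v^*$ and $\tau$, uniqueness gives $t_i>\tau_i$. Terms of $C^*$ with $t_i\ge1$ vanish.

Let $n$ be feasible for $C_{\rm ind}$, and let $t_i<1$. Raising only the mean of $i$ to just above $t_i$ shows that $N_i(n)\ge1/K_i(t_i)$. By (5), the cost of $n$ is at least $C^*$.

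Conversely, give the swap for $i$ the weight $1/K_i(t_i)$. This costs $C^*$. It is feasible for $C_{\rm det}$, because every $y\in\mathcal Y$ has $y_i>t_i$ for some outsider. Theorem 4 now gives the equalities.

For the efficient policy, let both surveys hire everyone, and find optimal FSEs with the polynomial-time ratio routine of [1]. In Algorithm 2, reject unless $|v|=m$, and replace the search over plans by the following rule for each outsider $i$:

- If $t_i(\hat\tau)-\varepsilon\ge1$, set $b_i=1$.
- Otherwise let $b_i$ be the largest multiple of $\varepsilon$ not exceeding $t_i(\hat\tau)-\varepsilon$. Choose $s_i$ on the grid to maximize the survey score. Give the swap for $i$, computed at $\hat\tau$, the least grid weight satisfying (A2).

All other weights are zero. Reject if some required value is out of range. Since $t_i$ is Lipschitz, (A1) holds for large $G$. So the plan is admissible, and Lemma 1 and the first claim of Lemma 2 apply.

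Work on $\mathcal S$ with $G$ large. The insider removed in the swaps is a true minimizer $j$. If $t_i>1$, then $i$ is not tested. If $t_i\le1$, then $b_i\to t_i$. Since $\psi_{b,s}$ is nondecreasing in $b$, formula (3) shows that the best survey score has lower limit at least $K_i(t_i)$. So the swap's weight is in range and is at most $1/K_i(t_i)+o(1)$.

The loss is therefore at most $(C^*+o(1))L$. The proof of Theorem 3 now gives consistency and the bounds on $R_G$ and $R'_G$. □
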